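# Rigidity of Sign-Based Multiple Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The catline depends on the responses only through the signs of its residuals, and its regression depth is always at least 1/3. We ask which fitting methods of this kind exist in multiple regression. We consider functionals that are regression equivariant, depend only on residual signs, respond to every tilt of those signs, and are weakly continuous at designs that give no mass to hyperplanes. In simple regression this class contains a smoothed catline of depth 1/3. With $p\ge3$ parameters we prove that, at each such design, every member of the class is a weighted regression quantile. No objective function, estimating equation or differentiability is assumed. If the functional is also Fisher-consistent whenever $\operatorname{med}(e|x)=0$, it is a weighted $L^1$ fit. The best depth and breakdown value that these Fisher-consistent functionals, or their pointwise limits, can guarantee at such designs is then exactly $1/(2p)$, although fits of depth $1/(p+1)$ always exist.

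*Keywords and phrases:* Additive separability; Breakdown value; Catline; Regression depth; Regression quantiles; Sign invariance.

*AMS classification numbers:* 62F35, 62J05, 39B22

## 1 Introduction

Suppose that a hyperplane $y=x^t\theta$ with $p$ parameters has been fitted to some data, and that we then move the observations vertically without letting any of them cross it. Some methods return the same fit as before. This *sign invariance* is a familiar property of $L^1$ regression and of regression quantiles (Koenker and Bassett 1978). It protects against outlying responses and is well suited to skewed or heteroscedastic errors.

For simple regression ($p=2$), Hubert and Rousseeuw (1998) found a sign-invariant method of a different kind. Their catline is defined by counting signs in three groups of observations. Its regression depth and its asymptotic breakdown value are at least 1/3, whatever the design. Bern and Eppstein (2002) extended the construction to several responses and one regressor. With several regressors a fit of depth $1/(p+1)$ always exists (Amenta et al. 2000, Mizera 2002), but the proofs do not provide a sign-invariant method that attains it.

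In this paper we show that the freedom exploited by the catline disappears once there are two regressors. For $p\ge3$ we prove that an equivariant, sign-invariant, responsive and weakly continuous functional must be a weighted regression quantile, at every design that gives no mass to hyperplanes. The weights and quantile levels may depend on the design, but not on the responses. Thus convexity and the piecewise linear loss follow from qualitative requirements alone.

Earlier work mainly constructs sign-invariant methods or studies given ones. Ellis and Morgenthaler (1992) analyze how the design limits the breakdown value of $L^1$. Chen et al. (2018) construct families of regression rules with the closely related property of strategyproofness. For location, the strategyproof rules were classified by Moulin (1980). Our theorem resembles that of Roberts (1979), in which three alternatives force a mechanism to maximize a weighted sum.

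Section 2 states the requirements, and Section 3 shows that a smoothed catline meets them. Section 4 contains the characterization. In Section 5 we deduce the sharp bound $1/(2p)$ on depth and breakdown value. The proofs are collected in the Appendix.

## 2 Sign-based functionals

We write $x=(1,u)\in\mathbb R^p$, so that $p$ includes the intercept. The distribution $\mu$ of $x$ is called the *design*. It is **diffuse** if $\mu(x^tv=0)=0$ for all $v\ne0$, as is the case when $u$ has a density.

Let $\mathcal H$ be the set of distributions $H$ of $(x,y)$ for which the support of the design spans $\mathbb R^p$, and the conditional distribution functions $G(x,\cdot)$ of $y$ are continuous and strictly increasing on $\mathbb R$. Designs with finite support are allowed. Functions of $x$ that agree $\mu$-a.e. are identified.

**Definition 1.** The **profile** of a fit $\theta$ at $H$ is the function
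$$q_{H,\theta}(x)=G(x,x^t\theta),$$
which is the conditional probability of a negative residual.

**Definition 2** (Rousseeuw and Hubert 1999). The **regression depth** of $\theta$ is
$$rdepth(\theta,H)=\inf_{v\ne0}H\big((y-x^t\theta)\,x^tv\ge0\big).$$

**Definition 3.** A functional $T:\mathcal H\to\mathbb R^p$ is **regular** if it has the following four properties. In (A2) and (A3), $H$ and $H'$ have the same design and $\theta=T(H)$.

- **(A1) Regression equivariance.** Replacing $y$ by $y+x^tb$ adds $b$ to $T$.
- **(A2) Sign invariance.** If $q_{H',\theta}=q_{H,\theta}$, then $T(H')=\theta$.
- **(A3) Responsiveness.** If for some $v$ the product $(q_{H',\theta}-q_{H,\theta})(x)\,x^tv$ is nonnegative a.e. and positive with positive probability, then $T(H')\ne\theta$.
- **(A4) Continuity.** If $H_k\to H$ weakly in $\mathcal H$ and $H$ has a diffuse design, then $T(H_k)\to T(H)$.

We call $T$ **Fisher-consistent** if $T(H)=\theta$ whenever $\operatorname{med}(y-x^t\theta\,|\,x)=0$.

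Property (A2) is the population form of Theorem 4(4) of Hubert and Rousseeuw (1998), and Fisher-consistency corresponds to their Theorem 7. Property (A3) says that a tilt is noticed. If mass crosses the fit downward on one side of a vertical hyperplane and upward on the other, the fit must change. Property (A4) is the usual requirement of qualitative robustness. We do not assume affine equivariance.

For a measurable $q$ with values in $(0,1)$, let $H(\mu,q)$ be the following distribution. Draw $x$ from $\mu$ and an independent standard exponential variable $\xi$. Put $y=-|x|\xi$ with probability $q(x)$, and $y=|x|\xi$ otherwise. The profile of $H(\mu,q)$ at 0 is $q$, and its profile at $\theta$ differs from $q$ by at most $|\theta|$. Define
$$F_\mu=\{q;\ T(H(\mu,q))=0\}.$$
Under (A1) and (A2) we then have, for every $H$ with design $\mu$,
$$T(H)=\theta\iff q_{H,\theta}\in F_\mu.\tag{2.1}$$

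**Example: weighted regression quantiles.** Take functions $w>0$ and $0<\tau<1$ of $x$, with $\int w|x|\,d\mu<\infty$. The weighted regression quantile is the solution of
$$\int w(x)\,\big(q_{H,\theta}(x)-\tau(x)\big)\,x\,d\mu(x)=0.\tag{2.2}$$
Equivalently, it minimizes $E_H\big[w(x)\{\rho_{\tau(x)}(y-x^t\theta)-\rho_{\tau(x)}(y)\}\big]$, where $\rho_\tau(r)=r(\tau-I(r<0))$. It satisfies (A1)–(A3). For $\tau\equiv1/2$ it is a **weighted $L^1$ fit**.

## 3 The smooth catline

In this section $p=2$. The catline does not notice a tilt that takes place within one of its three groups and preserves the counts. A small modification removes this insensitivity at no cost in depth.

Take a continuous, strictly increasing function $\alpha:[0,1]\to[0,\pi]$. Let $z(u)$ be the average of $(\cos\alpha(t),\sin\alpha(t))$ over the rank interval $\mu(-\infty,u)\le t\le\mu(-\infty,u]$. This interval is a single point unless $u$ is an atom.

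**Definition 4.** The functional $T_\alpha(H)$ is the solution $\theta$ of
$$\Gamma_H(\theta):=\int\big(2q_{H,\theta}-1\big)\,z\,d\mu=0.\tag{3.1}$$
For $\alpha(t)=\pi t$ we call it the **smooth catline**.

**Theorem 1.** *Let $p=2$.*

(a) *Each $T_\alpha$ is well defined, regular and Fisher-consistent.*

(b) *At every $H\in\mathcal H$ with a diffuse design, the smooth catline has depth at least $1/3$.*

(c) *At these distributions the catline is a pointwise limit of functionals $T_\alpha$.*

The vectors $z(u)$ need only follow the same order as the regressor, which leaves the whole function $\alpha$ free.

## 4 Rigidity in multiple regression

Our main result says that nothing similar is possible with more regressors.

**Theorem 2.** *Let $p\ge3$ and let $T$ be regular. For every diffuse design $\mu$ there are measurable functions $w>0$ and $0<\tau<1$, with $\int w|x|\,d\mu<\infty$, such that $T(H)$ is the weighted regression quantile (2.2) for all $H\in\mathcal H$ with design $\mu$.*

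**Corollary 1.** *If in addition $T$ is Fisher-consistent, or changes sign when $y$ is replaced by $-y$, then $T$ is a weighted $L^1$ fit at every diffuse design.*

The proof passes through finite designs with many collinear triples. For these we obtain a structure theorem that needs no continuity assumption. We identify a design point with its nonzero multiples, so that a line of design points corresponds to a two-dimensional subspace.

**Definition 5.** A **wheel** is a set of $2p$ design points of the form
$$e_1,\dots,e_p,\qquad e_1-e_p,\ e_2-e_1,\ \dots,\ e_p-e_{p-1},$$
where $e_1,\dots,e_p$ is any basis of $\mathbb R^p$. A finite set is **constructible** if it arises from a wheel by repeatedly adding the intersection point of two distinct lines, each spanned by points already present.

**Theorem 3.** *Let $p\ge3$, and let $\mu$ have a constructible support $\{x_1,\dots,x_N\}$. Suppose that $T$ satisfies (A1)–(A3) at the distributions in $\mathcal H$ with design $\mu$. Then there are open intervals $I_i\subset(0,1)$ and continuous, strictly increasing functions $\psi_i:I_i\to\mathbb R$ such that*
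$$F_\mu=\Big\{q\in\prod_iI_i;\ \sum_i\psi_i(q_i)\,x_i=0\Big\}.\tag{4.1}$$

On a wheel, (A3) produces the separability conditions of the utility theory of Debreu (1960) and Gorman (1968). The resulting additive structure extends through each new intersection point. To obtain Theorem 2 we approximate a diffuse design by constructible ones, using the classical Möbius net. A rounding argument of Shapley–Folkman type (Starr 1969) then shows that the nonlinearity of the $\psi_i$ vanishes in the limit.

## 5 Robustness properties

We use the breakdown value with respect to outlying responses. Thus $\varepsilon^*(T,H)$ is the infimum of all $\varepsilon$ for which $T$ is unbounded on
$$\{H'\in\mathcal H;\ H'\text{ has the same design as }H,\ \sup_A|H'(A)-H(A)|\le\varepsilon\}.$$
Upper bounds on $\varepsilon^*$ remain valid if outliers in $x$ are allowed as well.

**Theorem 4.** *Let $p\ge3$.*

(a) *For each $\varepsilon>0$ there is a diffuse design $\mu$ with the following property. Let $T$ be regular and Fisher-consistent, or the pointwise limit of a sequence of such functionals at the distributions with design $\mu$. Then*
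$$\varepsilon^*(T,H)\le\frac1{2p}+\varepsilon$$
*for every $H\in\mathcal H$ with design $\mu$. Moreover, the infimum of $rdepth(T(H),H)$ over these $H$ is at most $1/(2p)+\varepsilon$.*

(b) *There is a regular Fisher-consistent functional whose depth and breakdown value are at least $1/(2p)$ at every $H\in\mathcal H$ with a diffuse design.*

Part (b) is included to show that (a) is sharp. It uses the weights of Tyler (1987) and Forster (2002). Its counting argument is the one used for centerpoints by Dutta and Dutta (2026), following work of Cherapanamjeri (2024).

For $p=2$ the smooth catline attains the depth $1/(p+1)$ that is always available. For $p\ge3$ no regular Fisher-consistent functional can do so. Already for $p=3$ the guarantee drops from $1/4$ to $1/6$.

**Remark.** Theorem 4(a) covers methods that are limits of responsive ones in the way the catline is. We do not classify other nonresponsive rules, such as the generalized resistant hyperplanes of Chen et al. (2018), which may ignore part of the design. Our results concern functionals on $\mathcal H$, and make no claim about estimators defined for a single sample size.

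## 6 Appendix: Proofs

We first treat estimating equations of the form (3.1), for any $p$.

**Lemma 1.** *To each design $\mu$ assign a bounded measurable function $z_\mu$ with values in $\mathbb R^p$. Suppose that for each $v\neq0$ there is a $\beta$ with $\operatorname{sign}(\beta^tz_\mu(x))=\operatorname{sign}(x^tv)$ $\mu$-a.e. Then (3.1) has a unique solution, which is Fisher-consistent and satisfies (A1)–(A3). Suppose further that, whenever $\mu_k\to\mu$ with $\mu$ diffuse, $z_\mu$ is continuous and $z_{\mu_k}\to z_\mu$ uniformly. Then (A4) holds as well.*

**Proof.** Choosing $\beta$ for $v=\theta'-\theta$ gives $\beta^t(\Gamma_H(\theta')-\Gamma_H(\theta))>0$, so the continuous map $\Gamma_H$ is injective.

Suppose it has no zero. By Borsuk's theorem, each sphere $|\theta|=R$ contains a point where $\Gamma_H(\theta)$ is a positive multiple of $\Gamma_H(-\theta)$. Let $R\to\infty$ with $\theta/R\to v$, and choose $\beta$ for $v$. Then $\beta^t\Gamma_H(\pm\theta)\to\pm\int|\beta^tz_\mu|\,d\mu\ne0$, a contradiction.

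Fisher-consistency, (A1) and (A2) are immediate. Multiplying (3.1) by $\beta^t$ gives (A3).

For (A4), the hyperplanes $y=x^t\theta$ are $H$-null, so $\Gamma_{H_k}\to\Gamma_H$ locally uniformly. An injective continuous map has degree $\pm1$ on every ball around its zero. Hence each such ball eventually contains the zero of $\Gamma_{H_k}$. ∎

**Proof of Theorem 1:** (a) If $x^tv$ is constant, take $\beta=\pm(0,1)$. If it changes sign at $u_0$, take $\beta$ orthogonal to $z(u_0)$ and suitably oriented. This works because the angle of $z(u)$ is smaller than that of $z(u_0)$ for a.e. $u<u_0$, and larger for a.e. $u>u_0$. Distribution functions that converge weakly to a continuous limit converge uniformly, so Lemma 1 applies.

(b) Let $s(t)\in[-1,1]$ be the expected sign of the residual at the point of rank $t$. By (3.1), $s$ is orthogonal to $\cos\pi t$ and $\sin\pi t$ on $[0,1]$. As a function of rank, the sign of $x^tv$ is $\pm\sigma$, where $\sigma(t)=\operatorname{sign}(t-t_0)$ for some $t_0\in[0,1]$. Put $f(t)=\frac2{\sqrt3}\sin\pi(t-t_0)$. Then
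$$\Big|\int_0^1s\sigma\,dt\Big|=\Big|\int_0^1s(\sigma-f)\,dt\Big|\le\int_0^1\Big|1-\frac2{\sqrt3}\sin\pi t\Big|\,dt=\frac13.$$
The probability in Definition 2 equals $(1\pm\int s\sigma)/2\ge1/3$.

(c) Let $\alpha_0$ equal $\pi/6$, $\pi/2$ and $5\pi/6$ on the three thirds of $[0,1]$. On the corresponding groups $L,M,R$ of the design, $z$ takes values with $z_M=z_L+z_R$. Hence (3.1) says that the fit bisects $L\cup M$ and $M\cup R$, which defines the catline.

For any $v\ne0$, the function $x^tv$ has constant sign on $L\cup M$, or constant sign on $M\cup R$, or opposite constant signs on $L$ and $R$. Choose $\beta$ orthogonal to the value of $z$ on the remaining group, and orient it suitably. Then $(\beta^tz)(x^tv)\ge0$, with strict inequality on two groups. As in Lemma 1, $\Gamma_H$ is injective and has a zero. If $\alpha\to\alpha_0$ in $L^1$, the maps in (3.1) converge uniformly, and the degree argument shows that their zeros converge. ∎

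### Finite designs

From now on $p\ge3$. Let $E=\{x_1,\dots,x_N\}$ be a spanning set of design points, and let $X$ be the matrix with rows $x_i^t$. For $A\subset E$ put
$$M_A=\Big\{\lambda\in\mathbb R^A;\ \sum_{i\in A}\lambda_ix_i=0\Big\}.$$
Until the end of the proof of Theorem 3 we write profiles on the logit scale, so that they lie in $\mathbb R^N$. Call $F\subset\mathbb R^N$ *admissible for $E$* if it has the following two properties.

- **(F1)** For all increasing homeomorphisms $g_i$ of $\mathbb R$ there is a $\theta$ with $(g_i(x_i^t\theta))_i\in F$.
- **(F2)** If $q,q'\in F$ and $(q_i'-q_i)\,x_i^tv\ge0$ for all $i$, then all these products vanish.

By (2.1) and (A3), $F_\mu$ is admissible. By Stiemke's theorem of the alternative, (F2) says that $q'-q$ has the sign pattern of a vector in $M_E$. In particular:

- **(D)** Two elements of $F$ cannot differ at exactly one of the design points outside a given hyperplane.

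**Lemma 2.** *Let $F$ be admissible for $E$.*

(a) *$F$ is closed and homeomorphic to $\mathbb R^{N-p}$.*

(b) *For each basis $B\subset E$, the coordinates outside $B$ map $F$ homeomorphically onto an open set.*

(c) *If $A\subset E$ spans $\mathbb R^p$ and $q\in F$, then the slice $F_A(q)=\{q'\in F;\ q_i'=q_i\text{ for }i\notin A\}$ is admissible for $A$.*

**Proof.** (a) Let $\Pi$ be the orthogonal projection onto $M_E$. There is a constant $C$ with $|q'-q|\le C|\Pi(q'-q)|$ on $F$. Otherwise normalized differences would converge to some $Xv\ne0$, and would eventually violate (F2). Applying (F1) to translations shows that $\Pi F=M_E$. So $\Pi:F\to M_E$ is a bi-Lipschitz bijection.

(b) The map is injective by (F2), and open by invariance of domain.

(c) Only (F1) needs proof. Given $g_i$ for $i\in A$, put $g_i(t)=q_i+\varepsilon t$ for $i\notin A$, and obtain $\theta_\varepsilon$ from (F1). Suppose that $|\theta_\varepsilon|\to\infty$ and $\theta_\varepsilon/|\theta_\varepsilon|\to v$ along a sequence. Then $g_i(x_i^t\theta_\varepsilon)-q_i$ eventually has the sign of $x_i^tv$ whenever $x_i^tv\ne0$, contrary to (F2). So $\theta_\varepsilon$ is bounded. Now let $\varepsilon\to0$ and use that $F$ is closed. ∎

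A *local representation* of $F$ at $q$ is a family of continuous, strictly monotone functions $\psi_i$, defined near $q_i$, such that $\sum\psi_i(q_i')x_i=0$ for all $q'\in F$ near $q$. By invariance of domain, it maps a neighborhood of $q$ in $F$ onto an open subset of $M_E$.

We need the following classical result. It combines Gorman's (1968) theorem on overlapping separable sets with Debreu's (1960) additive representation theorem.

**Debreu–Gorman theorem.** *Let $f$ be continuous and strictly monotone in each variable on a product of $m\ge3$ open intervals. Suppose that for each $k<m$ the partition of the $(t_k,t_{k+1})$-rectangle into level sets of $f$ does not depend on the other variables. Then $f=g(\varphi_1(t_1)+\dots+\varphi_m(t_m))$, where $g$ and all $\varphi_k$ are continuous and strictly monotone.*

**Lemma 3.** *An admissible set for a wheel has a local representation at each of its points $q$.*

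**Proof.** Denote the coordinate belonging to $e_k$ by $s_k$, and that belonging to $e_k-e_{k-1}$ by $r_k$, with indices modulo $p$. Apply (D) to the coordinate hyperplanes of the basis $(e_k)$, and to the hyperplane on which the coordinates sum to zero. This gives two rules on $F$:

1. Any two of $r_k,s_k,r_{k+1}$ determine the third.
2. Any $p-1$ of $s_1,\dots,s_p$ determine the remaining one.

By Lemma 2(b), the variables $(r_1,s_1,\dots,s_{p-1})$ range freely over a box around their values at $q$. By rule 1, $r_k$ is a function of $(r_1,s_1,\dots,s_{k-1})$. It is continuous and injective in each of these variables, hence strictly monotone in each. We verify the Debreu–Gorman condition for $f=r_p$ on a smaller box.

The level sets of $f$ in $(r_1,s_1)$ are those of $r_2$, which involves no other variable.

Next take two points that differ only in the free variables $(s_k,s_{k+1})$, where $1\le k\le p-2$. By rule 1,
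$$\text{they have equal }r_{k+2}\iff\text{they have equal }r_p\iff\text{they have equal }s_p.$$
The first condition depends on the other free variables only through $r_k$. By rule 2, the last condition does not depend on $r_1$. Now consider any two settings of the other variables in a sufficiently small box. We can adjust $r_1$ in the first setting, within the original box, until $r_k$ takes the same value as in the second. Hence the condition is the same for both settings.

We conclude that
$$r_p=g\big(\rho_1(r_1)+\sigma_1(s_1)+\dots+\sigma_{p-1}(s_{p-1})\big).$$
Fixing $s_k,\dots,s_{p-1}$ shows that $r_k$ has the same level sets as $\rho_1+\sigma_1+\dots+\sigma_{k-1}$. Both are continuous and strictly monotone in $r_1$. Near $q$ this partial sum is therefore a continuous, strictly monotone function $\rho_k(r_k)$. Fixing $r_1$ shows in the same way that $\sigma_1+\dots+\sigma_{p-1}=-\sigma_p(s_p)$ for such a function $\sigma_p$.

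Thus $\rho_{k+1}=\rho_k+\sigma_k$ for all $k$ modulo $p$, which means that
$$\sum_k\sigma_k(s_k)\,e_k+\sum_k\rho_k(r_k)\,(e_k-e_{k-1})=0.$$
The design points are nonzero multiples of these vectors, and the multiples can be absorbed into the functions. ∎

**Lemma 4.** *Let $A$ contain a wheel. Let $x$ be either $0$, or a point outside $A$ that lies on two distinct lines spanned by points of $A$. Let $\varphi_i$ be continuous near $0$ with $\varphi_i(0)=0$, and suppose that*
$$\sum_{i\in A}\varphi_i(\lambda_i)\,x_i\in\mathbb Rx\quad\text{for all small }\lambda\in M_A.$$
*Then there is a constant $c$ such that $\varphi_i(t)=ct$ near $0$ for all $i$.*

**Proof.** Fix $i\in A$. There is a hyperplane $v^\perp$, spanned by points of $A$, that contains $x$ but not $x_i$. Indeed, if $x\ne0$ then $x_i$ lies off one of the two lines, and we extend that line to such a hyperplane.

Put $a_j=x_j^tv$ and $D=\{j;\ a_j\ne0\}$. The set $D$ contains at least three points of the wheel. Either it contains all the $e_k$, or it contains some $e_k$ and at least two of the differences.

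Since $A\setminus D$ spans $v^\perp$, every small $(\lambda_j)_{j\in D}$ with $\sum a_j\lambda_j=0$ extends to a small vector of $M_A$. For such a vector $\sum_Da_j\varphi_j(\lambda_j)=0$. Put $\chi_j(t)=a_j\varphi_j(t/a_j)$. For distinct $i,j,l\in D$ we obtain
$$\chi_i(s)+\chi_j(t)+\chi_l(-s-t)=0.$$
Setting $s=0$ or $t=0$ shows that $\chi_i=\chi_j$ and $\chi_i(s+t)=\chi_i(s)+\chi_i(t)$. By continuity, $\varphi_i(t)=c_it$ near 0.

Now consider the triples $\{e_{k-1},e_k,e_k-e_{k-1}\}$. If the span of a triple meets $\mathbb Rx$ only in 0, then applying the hypothesis to its linear dependence shows that its three constants $c_i$ agree. This holds for all triples except at most one, because $x$ is not one of the $e_k$. So all the $e_k$ have the same constant $c$. For any other $i$, expanding $x_i$ in the $e_k$ gives $(c_i-c)x_i\in\mathbb Rx$, hence $c_i=c$. ∎

**Proof of Theorem 3:** *Local representations.* We show by induction that every admissible set for a constructible configuration has a local representation at each point. Lemma 3 starts the induction.

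Suppose the claim holds for $A$. Let $E=A\cup\{x\}$, where $x$ is the intersection of the lines $x_ax_b$ and $x_cx_d$. Let $F$ be admissible for $E$, and fix $q\in F$. By Lemma 2(c), the slice $F_A(q)$ has a local representation $(\psi_i)_{i\in A}$ at $q$. For $q'\in F$ near $q$ put
$$\Phi(q')=\sum_{i\in A}\psi_i(q_i')\,x_i.$$

Choose a basis in $A$ containing $x_a$ and $x_b$, and use the coordinates of Lemma 2(b). Resetting the single coordinate $q'_x$ to $q_x$ yields a point of $F_A(q)$ near $q$, at which $\Phi=0$. By (F2) this changes the profile only on the circuit $\{x_a,x_b,x\}$. Hence $\Phi(q')\in\operatorname{span}(x_a,x_b)$. The same argument applies to $x_c,x_d$, so
$$\Phi(q')=\phi(q')\,x$$
for a continuous scalar function $\phi$.

The slice $F_A(q')$ has its own local representation $(\psi_i')$ at $q'$, and we may assume that $\psi_i'(q_i')=0$. The functions $\varphi_i=\psi_i\circ(\psi_i')^{-1}-\psi_i(q_i')$ satisfy the hypothesis of Lemma 4. They are therefore the same linear function, so $\Phi$ is constant on $F_A(q')$ near $q'$.

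Within a small coordinate box the slices are connected. Hence $\phi=-\psi_x(q_x')$ for a continuous function $\psi_x$ of one variable. Changing only the free coordinate $q'_x$ changes $q_a'$ and $q_b'$, and thereby $\Phi$. So $\psi_x$ is injective, which completes the induction.

*A global representation.* Let $F=F_\mu$. By Lemma 4 with $x=0$, any two local representations at a point are related by $\psi_i'=c\psi_i+d_i$, where $c\ne0$ and $d\in M_E$. Their germs therefore form a covering space of $F$. Since $F$ is simply connected, one germ continues to a map $\Psi:F\to M_E$ that is a local representation near every point.

The component $\Psi_i$ is locally constant on each level set of $q_i$. These level sets are slices for the spanning set $E\setminus\{x_i\}$, so they are connected by Lemma 2. Hence $\Psi_i=\psi_i(q_i)$ on all of $F$. Each $x_i$ lies outside some basis, so $q\mapsto q_i$ is an open map and its range is an open interval $I_i$. On $I_i$ the function $\psi_i$ is continuous and locally strictly monotone, hence strictly monotone.

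Move $\Psi$ by a small vector of $M_E$ supported on a circuit. By (F2), the change in $q$ has the signs of that vector or their opposites. So the $\psi_i$ on a circuit all increase or all decrease. The triples of the wheel and the expansions in the $e_k$ link all points by circuits. After a common change of sign, all $\psi_i$ therefore increase.

We have shown that $F$ is contained in the right side of (4.1). Conversely, let $q$ belong to the right side. By (F1), $q'=q+X\theta\in F$ for some $\theta$. Then
$$\sum_i\big(\psi_i(q_i')-\psi_i(q_i)\big)\,x_i^t\theta=0,$$
and each term with $x_i^t\theta\ne0$ is positive. So $\theta=0$ and $q\in F$. ∎

### Diffuse designs

**Lemma 5.** *Every design is a weak limit of designs with constructible support.*

**Proof.** Choose a basis $e_1,\dots,e_p$ whose first coordinates are linearly independent over $\mathbb Q$. Every nonzero rational combination of it is then a multiple of a design point, and these points are dense. It suffices to construct each of them from the wheel, because auxiliary points can be given arbitrarily small mass.

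Let $a,b,c$ be independent, and suppose that $a,b,c,a+b,a+c$ have been constructed. Writing $\langle\cdot,\cdot\rangle$ for a line, we obtain
$$a+b+c\in\langle a+b,c\rangle\cap\langle a+c,b\rangle,\qquad b+c\in\langle a,a+b+c\rangle\cap\langle b,c\rangle,$$
$$b-c\in\langle a+b,a+c\rangle\cap\langle b,c\rangle,\qquad a-b\in\langle a+c,b+c\rangle\cap\langle a,b\rangle.$$
Call a basis $(b_i)$ *linked* if its points can be constructed, and the pairs $\{i,j\}$ for which $b_i+b_j$ or $b_i-b_j$ can be constructed form a connected graph. By the displayed rules, all $b_i\pm b_j$ can then be constructed.

The basis $(e_i)$ is linked. Replacing $b_i$ by $b_i\pm b_j$ keeps a basis linked, since $b_j$ is joined to all the other elements. By the Euclidean algorithm, these operations reach every primitive integer combination of the $e_i$. ∎

**Proof of Theorem 2:** We return to profiles with values in $(0,1)$. Choose designs $\mu_k\to\mu$ with constructible supports. Their largest atoms tend to zero, because $\mu$ has no atoms. Each $F_{\mu_k}$ has the form (4.1). We suppress the index $k$ on $x_i,\psi_i,I_i$ and on the masses $m_i$.

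Write $q^k\to q$ if $q^k\mu_k\to q\mu$ weakly. This implies $H(\mu_k,q^k)\to H(\mu,q)$. Every profile $q$ is such a limit, by approximation with continuous profiles and a diagonal argument. From (A4) and (2.1) we obtain two facts.

- **(C1)** If $q^k\to q$ and $q^k\in F_{\mu_k}$, then $q\in F_\mu$.
- **(C2)** If $q^k\to q\in F_\mu$, then there are $\tilde q^k\in F_{\mu_k}$ with $\max_i|\tilde q_i^k-q_i^k|\to0$.

For (C2), take the profile of $H(\mu_k,q^k)$ at its fit, and note that this fit tends to 0.

*Step 1: rounding.* Suppose that $a^k,b^k\in\prod I_i$ and $t_i^k\in[0,1]$ satisfy
$$\sum_i\big[(1-t_i)\psi_i(a_i)+t_i\psi_i(b_i)\big]x_i=0,\tag{6.1}$$
and that $(1-t^k)a^k+t^kb^k\to q$ for a profile $q$. We claim that $q\in F_\mu$.

Let $h_1,h_2,\dots$ be bounded continuous functions that determine weak convergence. Choose $L_k\to\infty$ with $L_k\max_im_i\to0$. Consider all $t'$ in the unit cube that satisfy (6.1) and
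$$\sum_im_i(t_i'-t_i)(b_i-a_i)\,h_l(x_i)=0\qquad\text{for }l\le L_k.$$
They form a nonempty polytope. At a vertex $t'$, at most $p+L_k$ coordinates lie strictly between 0 and 1. Put
$$q_i^k=\psi_i^{-1}\big((1-t_i')\psi_i(a_i)+t_i'\psi_i(b_i)\big).$$
This profile belongs to $F_{\mu_k}$. It equals $(1-t_i')a_i+t_i'b_i$ outside a set whose mass tends to zero. So $q^k\to q$, and (C1) proves the claim.

Taking $a^k,b^k\in F_{\mu_k}$ from (C2), with a constant $t$, shows in particular that $F_\mu$ is convex.

*Step 2: the weights.* Let $q^0$ be the profile of $H(\mu,1/2)$ at its fit. It is continuous and belongs to $F_\mu$. Its values lie in $[4\eta,1-4\eta]$ for some $\eta>0$.

By (C2), for large $k$ there are $q^{0,k}\in F_{\mu_k}$ with values in $[3\eta,1-3\eta]$. Subtracting constants, we may assume that $\psi_i(q_i^{0,k})=0$. Moreover, $I_i\supset[2\eta,1-2\eta]$ for all $i$ when $k$ is large. To see this, change $q^0$ to $\eta$ or to $1-\eta$ at one arbitrarily chosen point of each $\mu_k$, and apply (C2).

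Put
$$c_i=\min\{\psi_i(q_i^{0,k}+\eta),\,-\psi_i(q_i^{0,k}-\eta)\}>0,\qquad \psi_i^{-1}(\pm c_i)=\tau_i^k\pm g_i^k.$$
Then $\eta/2\le g_i^k\le\eta$ and $\tau_i^k\pm g_i^k\in[2\eta,1-2\eta]$. Along a subsequence, $\tau^k\to\tau$ and $g^k\to g$, where $\tau$ and $g$ obey the same bounds.

Map $x$ to $\bar x=x/|x|$, and regard $\mu$ as a measure on the unit sphere. Let $\omega_k$ be the probability measure with masses proportional to $c_i|x_i|$ at the points $\bar x_i$. Along a further subsequence, $\omega_k\to\omega$.

Suppose that continuous functions $d_k$ on the sphere converge uniformly to $d$, and that $|d_k|\le1$ and $\int d_k\,\bar x\,d\omega_k=0$. Apply Step 1 with $a=\tau^k-g^k$, $b=\tau^k+g^k$ and $t=(1+d_k)/2$. This gives
$$\tau+gd\in F_\mu.\tag{6.2}$$
The same conclusion holds if the $d_k$ are given only along a subsequence. In particular $\tau\in F_\mu$.

*Step 3: $\omega$ is equivalent to $\mu$.* Every open set $U$ with $\mu(U)>0$ contains $p$ independent points of the support of $\mu$. Choose continuous functions $0\le h_1,\dots,h_p\le1$ that are positive at these respective points and have small disjoint supports in $U$. If the supports are small enough, then any points chosen from their $p$ convex hulls are independent, and every pattern of signs on the supports is realized by some $\bar x^tv$. By (A3),
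$$\tau+g\sum_j\gamma_jh_j\notin F_\mu\qquad\text{for all }\gamma\ne0.\tag{6.3}$$

Suppose that $\omega(U)=0$. Choose a continuous $h_0$ with $\int h_0\bar x\,d\omega\ne0$. For large $k$ the vectors $\int h_j\bar x\,d\omega_k$ with $1\le j\le p$ form a basis, and they tend to zero. Hence
$$\int h_0\bar x\,d\omega_k=\sum_j\gamma_{jk}\int h_j\bar x\,d\omega_k\qquad\text{with }\ C_k=\max_j|\gamma_{jk}|\to\infty.$$
Along a subsequence, $d_k=(\sum_j\gamma_{jk}h_j-h_0)/(2C_k)$ converges uniformly to a nonzero combination of $h_1,\dots,h_p$. Then (6.2) contradicts (6.3). So the support of $\omega$ contains that of $\mu$, and $\int\bar x\bar x^t\,d\omega$ is invertible.

It follows that (6.2) holds for every Borel function $d$ with
$$|d|\le\tfrac12\quad\text{and}\quad\int d\,\bar x\,d\omega=0.\tag{6.4}$$
Indeed, approximate $d$ in $L^1(\mu+\omega)$ by continuous functions $d^{(n)}$ bounded by $1/2$. Choose $\beta_{nk}$ such that $d^{(n)}-\bar x^t\beta_{nk}$ is $\omega_k$-orthogonal to $\bar x$. Then $\beta_{nk}\to\beta_n$ as $k\to\infty$, and $\beta_n\to0$. For large $n$, (6.2) gives $\tau+g(d^{(n)}-\bar x^t\beta_n)\in F_\mu$. Now let $n\to\infty$ and use (A4).

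If $\omega(Z)=0<\mu(Z)$, then $d=I_Z/2$ satisfies (6.4). This contradicts (A3) with $v=(1,0,\dots,0)$.

If $\mu(Z)=0<\omega(Z)$, choose a bounded $h_0$ that vanishes outside $Z$ and has $\int h_0\bar x\,d\omega\ne0$. For a suitable $\gamma\ne0$, a small multiple of $\sum\gamma_jh_j-h_0$ satisfies (6.4). Since $h_0=0$ $\mu$-a.e., this contradicts (6.3).

Thus $d\omega=w\,g\,|x|\,d\mu$ for a function $w>0$. It satisfies $\int w|x|\,d\mu<\infty$ because $g\ge\eta/2$. Taking $d=\delta/g$ in (6.4) gives
$$\tau+\delta\in F_\mu\quad\text{whenever }\ |\delta|\le\eta/4\ \text{ and }\int\delta\,w\,x\,d\mu=0.\tag{6.5}$$

*Step 4: conclusion.* Let $q\in F_\mu$, and choose $\beta$ such that
$$\int(q-\tau-\bar x^t\beta)\,w\,x\,d\mu=0.$$
For small $t>0$ we have $\tau+t(q-\tau)\in F_\mu$ by convexity, and $\tau+t(q-\tau-\bar x^t\beta)\in F_\mu$ by (6.5). These profiles differ by $t\bar x^t\beta$, so (A3) forces $\beta=0$.

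By (2.1), $T(H)$ therefore solves (2.2) for every $H$ with design $\mu$. The solution is unique because the $G(x,\cdot)$ are strictly increasing. ∎

**Proof of Corollary 1:** Either assumption gives $T(H(\mu,1/2))=0$. So $\int w\,(1/2-\tau)\,x\,d\mu=0$, and $\tau$ may be replaced by $1/2$ in (2.2). ∎

**Proof of Theorem 4:** We first note that, for any functional $T$ and any $H$ with a diffuse design,
$$\inf_{H'}rdepth(T(H'),H')\le\varepsilon^*(T,H),\tag{6.6}$$
where $H'$ ranges over the distributions with that design. Suppose that the $H_n$ have this design and lie within distance $\varepsilon$ of $H$. Suppose also that $\theta_n=T(H_n)$ satisfies $|\theta_n|\to\infty$ and $\theta_n/|\theta_n|\to v$. Then $H((y-x^t\theta_n)x^tv\ge0)\to0$, so $rdepth(\theta_n,H_n)\le\varepsilon+o(1)$. This proves (6.6).

(a) We may assume that $\kappa=1/2+p\varepsilon<1$. Choose $0<\delta<1$ with
$$(2\kappa-1)(1-\delta)>(p-1)\delta.$$
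Take $p$ independent design points, with dual basis $v_1,\dots,v_p$. Around them take disjoint balls $C_1,\dots,C_p$, so small that $|x^tv_j-I(l=j)|\le\delta$ on $C_l$. Let $\mu$ spread mass $1/p$ uniformly over each ball.

Let $T$ be regular and Fisher-consistent. By Corollary 1 it is a weighted $L^1$ fit at $\mu$. Choose $j$ for which $W_j=\int_{C_j}w\,d\mu$ is largest. Given $H$, form $H_K$ by replacing the response with an $N(K,1)$ variable, with probability $\kappa$, whenever $x\in C_j$. The distance between $H_K$ and $H$ is at most $\kappa/p=1/(2p)+\varepsilon$.

Fix $R$. For $|\theta|\le R$ and $K\to\infty$,
$$\int w\,(1-2q_{H_K,\theta})\,x^tv_j\,d\mu\ \ge\ \big[(2\kappa-1-o(1))(1-\delta)-(p-1)\delta\big]W_j,$$
where the term $o(1)$ depends on neither $\theta$ nor $w$. The right side is eventually positive. Hence $|T(H_K)|>R$ for all $K\ge K(R)$, which gives the bound on $\varepsilon^*$.

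In a sequence of such functionals, the same index $j$ occurs infinitely often. Since $K(R)$ does not depend on $w$, a pointwise limit satisfies $|T(H_K)|\ge R$ as well. In both cases the bound on depth follows from (6.6).

(b) Suppose that every subspace of dimension $0<l<p$ has $\mu$-mass less than $l/p$. Then there is a unique symmetric positive definite matrix $A$ with determinant 1 and
$$\int\frac{(Ax)(Ax)^t}{|Ax|^2}\,d\mu=\frac1p\,I_p.$$
These designs form a weakly open set that contains the diffuse designs, and $A$ is weakly continuous on it (Tyler 1987; Dümbgen, Pauly and Schweizer 2015). For other designs put $A=I_p$. By Lemma 1, $z_\mu(x)=x/|Ax|$ defines a regular Fisher-consistent functional $T$.

Let $H$ have a diffuse design, and let $S$ be the sign of the residual from $T(H)$. For $v\ne0$ put $a(x)=x^tv/(|Ax|\,|A^{-1}v|)$. Then $|a|\le1$, $E[a^2]=1/p$ and $E[Sa]=0$. Therefore
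$$H(Sa>0)\ \ge\ E[(Sa)^+]\ =\ \tfrac12E|a|\ \ge\ \tfrac12E[a^2]\ =\ \frac1{2p}.$$
This bounds the depth, and (6.6) then bounds the breakdown value. ∎
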